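\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=28mm]{geometry}

\newtheorem{THEO}{Theorem}
\newtheorem{ASSM}[THEO]{Assumption}
\newtheorem{LEMM}[THEO]{Lemma}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\op}[1]{\|#1\|_{\rm op}}
\newcommand{\pw}[1]{^{\langle #1\rangle}}
\DeclareMathOperator{\off}{off}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cond}{cond}

\title{Sharp Eigenvalue Bounds for $\ell_p$-Regularized\\ Log-det Semidefinite Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
First-order methods for log-det semidefinite programming (SDP) are analyzed through a bound on the largest eigenvalue of the solution. The generalized log-det SDP of Namchaisiri and Yamashita allows an entrywise $\ell_p$-norm penalty for any $p$, and their experiments use a weight proportional to $n^{1-1/p}$ in dimension $n$. We ask how large the solution can be under this scaling when all variances are at most one. For a penalty on all entries and a sufficiently small constant in the weight, we determine the worst-case order for every $p\in[1,\infty]$. The largest eigenvalue is bounded independently of $n$ exactly when $p$ is an even integer. Otherwise its order is $n$ for $p=1$, $\sqrt n$ for $1<p<2$, and $n^{1-1/p}$ for $p>2$. We also show that even exponents keep well-conditioned data well conditioned, whereas every other finite $p>2$ can produce a condition number of order $n$.
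\end{abstract}

\section{Introduction}\label{sec:intro}

This paper studies the optimal solution of the following log-determinant semidefinite programming (SDP) problem:
\begin{equation}\label{primal}
\min_{X\in\mathbb S^n}\ \ C\bullet X-\log\det X+\lambda\|X\|_p
\qquad\mbox{s.t.}\ \ X\succ O.
\tag{$\mathcal P$}
\end{equation}
Here $\mathbb S^n$ is the space of real symmetric matrices of order $n$, and $C\bullet X:=\sum_{i,j}C_{ij}X_{ij}$. The matrix $C\succeq O$ is a possibly singular covariance matrix, $\lambda>0$ is a weight, and $\|X\|_p$ is the $\ell_p$-norm of the vector of all entries of $X$, with $p\in[1,\infty]$.

Problem \eqref{primal} is the basic one-term case of the generalized log-det SDP of Namchaisiri and Yamashita~\cite{NY}. Their coefficient $\mu$ of the log-det term only rescales the solution of \eqref{primal}, so we set $\mu=1$. The case $p=1$ is sparse covariance selection~\cite{dBE}. After a change of the weight, $p=2$ gives a ridge-type estimator~\cite{WT}, and other finite exponents give bridge-type estimators~\cite{RBLZ,RF}.

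Many algorithms for these problems are analyzed through a bound $X^*\preceq\beta I$ on the solution. For $p=1$, d'Aspremont et al.~\cite{dBE} obtained $\beta=n/\lambda$. Lu~\cite[Proposition~3.1]{Lu} added data-dependent refinements and derived an iteration bound proportional to $\beta$. Guillot et al.~\cite{GISTA} used the same estimates for the linear rate of a proximal gradient method. For $p=2$, the solution has the same eigenvectors as $C$, and Honorio and Jaakkola~\cite{HJ} obtained dimension-free bounds from this fact. For general bridge penalties, Rothman and Forzani~\cite{RF} studied the existence of the solution.

Namchaisiri and Yamashita~\cite{NY} extended the dual spectral projected gradient (DSPG) method of Nakagaki et al.~\cite{NFKY} to arbitrary exponents. Their step-length estimate depends on an eigenvalue bound $\beta_X^{\max}$, whose size is left unspecified \cite[Corollary~4]{NY}. In their experiments, they vary $p$ and take the weight proportional to $n^{1-1/p}$. This is a natural scale for \eqref{primal}, since $C=O$ and $\lambda=\rho n^{1-1/p}$ give $X^*=I/\rho$ for all $n$ and $p$. It raises a question that, to our knowledge, has not been considered. \emph{For which $p$ does this scaling keep the solution bounded for all data, and how large can the solution be for the other $p$?}

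Let $\beta_p(n,\rho)$ be the supremum of the largest eigenvalue of $X^*$ over all $C\succeq O$ with $C_{ii}\le1$, when $\lambda=\rho n^{1-1/p}$. The argument of \cite{dBE} gives $\beta_p(n,\rho)\le n^{\max\{1/p,\,1-1/p\}}/\rho$. We show that the correct exponent is the discontinuous function
\begin{equation}\label{exponent}
e(p):=\begin{cases}
1&\text{if } p=1,\\
1/2&\text{if } 1<p<2,\\
0&\text{if } p\in\{2,4,6,\dots\},\\
1-1/p&\text{for all other } p\in(2,\infty].
\end{cases}
\end{equation}
For example, the solution is always bounded for $p=4$, whereas it can have order $n^{2/3}$ for $p=3$ and $n^{4/5}$ for $p=5$.

The contributions of the paper are the following.
\begin{itemize}
\item We prove that $\beta_p(n,\rho)=\Theta(n^{e(p)})$ for every $p\in[1,\infty]$ and every sufficiently small fixed $\rho$ (Theorem~\ref{thm:main}). The upper bounds hold for all $\rho>0$.
\item For an even exponent, and for a sum of terms with even exponents, we show that $X^*$ lies between two dimension-free multiples of $(C+I)^{-1}$ (Theorem~\ref{thm:even}).
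\item For $p\ge2$, we determine when the condition number of $X^*$ is bounded in terms of that of $C$, uniformly in $n$ and $\lambda$. This holds exactly for even $p$ and $p=\infty$ (Theorem~\ref{thm:cond}). If the diagonal is not penalized, as in the experiments of \cite[Section~4.1]{NY}, it holds only for $p=2$ (Theorem~\ref{thm:off}).
\end{itemize}

Even exponents are special because of a classical fact: the entrywise map $x\mapsto{\rm sign}(x)|x|^{p-1}$ preserves positive semidefiniteness in all dimensions only for even $p$. See Schoenberg~\cite{Sch}, and FitzGerald and Horn~\cite{FH} for related results in a fixed dimension. The main work below is to amplify a failure of this property in one small matrix into an eigenvalue of the largest possible order. An analogous distinction between even and other exponents occurs in the Hardy--Littlewood majorant problem~\cite{GR}.

Section~\ref{sec:dual} sets up the dual problem and the optimality condition. Section~\ref{sec:upper} proves the upper bounds, and Section~\ref{sec:lower} constructs matching instances. Section~\ref{sec:cond} treats condition numbers, and Section~\ref{sec:conclusion} lists the remaining questions.

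\subsection{Notation and symbols}

Let $q$ be the exponent conjugate to $p$, so that $1/p+1/q=1$. We write $\op X$ for the spectral norm and $\cond(X):=\op X\op{X^{-1}}$. Note that $\|X\|_2$ is the Frobenius norm. The matrix $\off(X)$ is $X$ with its diagonal replaced by zeros.

Let $\one_n$ be the all-ones vector, and let
\[
J_n:=\one_n\one_n^\top,\qquad P_n:=J_n/n,\qquad \Pi_n:=I-P_n.
\]
We omit the subscripts when the order is clear.

For a scalar function $\psi$, let $\psi[X]:=(\psi(X_{ij}))$. We put $x\pw s:={\rm sign}(x)|x|^s$ and define $X\pw s$ entrywise, so that $(X\otimes Y)\pw s=X\pw s\otimes Y\pw s$. For a positive integer $k$, let $X^{\circ k}:=(X_{ij}^k)$. The Schur product theorem gives
\begin{equation}\label{schur}
O\preceq X\preceq Y\quad\Longrightarrow\quad O\preceq X^{\circ k}\preceq Y^{\circ k}.
\end{equation}
Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ may depend on the exponents and on $\rho$, but not on the dimension or on $C$.

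\section{The dual problem and the worst-case eigenvalue}\label{sec:dual}

The objective function of \eqref{primal} is strictly convex and has compact level sets. We denote the unique solution by $X_p(C,\lambda)$. It satisfies $X_p(\sigma C,\sigma\lambda)=X_p(C,\lambda)/\sigma$ for $\sigma>0$. The dual problem is
\begin{equation}\label{dual}
\max_{S\in\mathbb S^n}\ \ g(S):=\log\det(C+S)+n
\qquad\mbox{s.t.}\ \ \|S\|_q\le\lambda,\ \ C+S\succ O.
\tag{$\mathcal D$}
\end{equation}
A matrix $X\succ O$ equals $X_p(C,\lambda)$ if and only if some $S\in\mathbb S^n$ satisfies
\begin{equation}\label{kkt}
X^{-1}=C+S,\qquad \|S\|_q\le\lambda,\qquad S\bullet X=\lambda\|X\|_p.
\end{equation}
For $1<p<\infty$, the last two conditions are equivalent to
\begin{equation}\label{kkt2}
S=tX\pw{p-1},\qquad t=\lambda\|X\|_p^{1-p}.
\end{equation}

The worst case is taken over the following data.

\begin{ASSM}\label{assm}
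The data of \eqref{primal} satisfy the two conditions below.
\begin{itemize}
\item[{\rm(i)}] $C$ belongs to $\mathcal C_n:=\{C\in\mathbb S^n: C\succeq O,\ C_{ii}\le1\text{ for all }i\}$.
\item[{\rm(ii)}] $\lambda=\rho n^{1/q}$, where $\rho>0$ does not depend on $n$.
\end{itemize}
\end{ASSM}

Thus
\[
\beta_p(n,\rho)=\sup_{C\in\mathcal C_n}\op{X_p(C,\rho n^{1/q})}.
\]
The Hessian of $-g$ at the dual solution is the map $D\mapsto X^*DX^*$. Hence $\beta_p(n,\rho)^2$ is the worst-case curvature of \eqref{dual} at its solution. Moreover, the primal iterates of the DSPG method converge to $X^*$, so any valid $\beta_X^{\max}$ is at least $\op{X^*}$.

\section{Eigenvalue analysis}\label{sec:upper}

We first record in Lemma~\ref{lem:trace} what the trace argument of \cite{dBE} gives for general $p$. Both improvements, for $1<p<2$ in Lemma~\ref{lem:small} and for even $p$ in Theorem~\ref{thm:even}, start from the row-wise inequality in Lemma~\ref{lem:row}.

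\begin{LEMM}\label{lem:trace}
Under Assumption~\ref{assm}, $X:=X_p(C,\lambda)$ satisfies
\[
\frac{n^{1/p}}{1+\rho}\le\|X\|_p\le\frac{n^{1/p}}{\rho},
\qquad
\op X\le\frac{n^{\max\{1/p,1/q\}}}{\rho}.
\]
If $1<p<\infty$, then $\rho^p\le t\le\rho(1+\rho)^{p-1}$ in \eqref{kkt2}.
\end{LEMM}

\begin{proof}
From \eqref{kkt}, we have $n=C\bullet X+\lambda\|X\|_p\ge\lambda\|X\|_p$. H\"older's inequality gives $\tr S\le n^{1/p}\lambda=\rho n$, and therefore
\[
n^{1/q}\|X\|_p\ge\tr X\ge\frac{n^2}{\tr X^{-1}}\ge\frac n{1+\rho}.
\]
The bounds on $t$ follow from \eqref{kkt2}. Finally, $\op X\le\|X\|_2\le n^{\max\{0,1-2/p\}}\|X\|_p$.
\end{proof}

The proof also shows that $\op{X^{-1}}\le(1+\rho)n$. For $C=J$, we have $\op{X^{-1}}\ge n-\rho n^{1/p}$. Thus, for $\rho<1$, the worst-case smallest eigenvalue is $\Theta(1/n)$ whatever $p$ is, and only the largest eigenvalue needs further study.

\begin{LEMM}\label{lem:row}
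Suppose that $X\succ O$, $C\in\mathcal C_n$ and $X^{-1}=C+S$. If $x$ is the $i$th column of $X$, then
\[
(SX)_{ii}\le1+\sqrt{X_{ii}-x^\top Sx}.
\]
\end{LEMM}

\begin{proof}
We have $(SX)_{ii}=1-(Cx)_i$. Since $C\succeq O$, the Cauchy--Schwarz inequality gives $(Cx)_i^2\le C_{ii}\,x^\top Cx\le x^\top Cx=X_{ii}-x^\top Sx$.
\end{proof}

For $1<p<2$, this inequality prevents the penalty from being concentrated on a few rows.

\begin{LEMM}\label{lem:small}
If $1<p<2$, then $\beta_p(n,\rho)=O(\sqrt n)$.
\end{LEMM}

\begin{proof}
Let $X:=X_p(C,\lambda)$ and $R_i:=\sum_j|X_{ij}|^p$. For the $i$th column $x$, we have $(SX)_{ii}=tR_i$ and $|x^\top Sx|\le\|S\|_q\|x\|_p^2\le\lambda R_i^{2/p}$. If $R_i\ge1$, Lemmas~\ref{lem:trace} and~\ref{lem:row} give
\[
\rho^pR_i\le1+\sqrt{R_i^{1/p}+\rho n^{1/q}R_i^{2/p}}
\le\bigl(1+\sqrt{1+\rho}\bigr)n^{1/(2q)}R_i^{1/p}.
\]
Hence $R_i=O(\sqrt n)$ for all $i$.

Write $X=X'+X''$, where $X'$ contains the entries of absolute value at least one. The $i$th absolute row sum of $X'$ is at most $R_i$, so $\op{X'}=O(\sqrt n)$. For the other entries, $\op{X''}^2\le\|X''\|_2^2\le\|X\|_p^p\le n/\rho^p$.
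\end{proof}

For even $p$, the dual solution is a multiple of $X^{\circ(p-1)}$. The next lemma bounds such a power from below using only the diagonal of $X^{-1}$. This matters because the smallest eigenvalue of $X$ may be of order $1/n$.

\begin{LEMM}\label{lem:hadamard}
Let $X\succ O$ satisfy $(X^{-1})_{ii}\le b$ for all $i$. Then $X^{\circ k}\succeq(8b)^{-k}I$ for every integer $k\ge2$.
\end{LEMM}

\begin{proof}
Let $E$ be the orthogonal projector onto the eigenspaces of $X^{-1}$ with eigenvalues at most $4b$. Then
\[
X\succeq\frac{E}{4b},\qquad I-E\preceq\frac{X^{-1}}{4b}.
\]
The second inequality gives $E_{ii}\ge3/4$. Since $E^2=E$, we have
\[
E_{ii}^2-\sum_{j\ne i}E_{ij}^2=2E_{ii}^2-E_{ii}\ge\frac38.
\]
Gershgorin's theorem yields $E^{\circ2}\succeq\frac38I$. Taking $k-2$ further Schur products with $E$, we obtain $E^{\circ k}\succeq\frac38(\frac34)^{k-2}I\succeq2^{-k}I$. The claim now follows from \eqref{schur}.
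\end{proof}

\begin{LEMM}\label{lem:even}
Let $p_1,\dots,p_H$ be positive even integers, let $T\ge1$, and let $t_1,\dots,t_H\in[1/T,T]$. Suppose that $X\succ O$ and $C\in\mathcal C_n$ satisfy
\[
X^{-1}=C+S,\qquad S=\sum_{h=1}^Ht_hX^{\circ(p_h-1)}.
\]
Then there is a constant $c$, depending only on $T$ and $p_1,\dots,p_H$, such that
\begin{equation}\label{ridge}
O\preceq S\preceq cI,\qquad c^{-1}(C+I)^{-1}\preceq X\preceq c\,(C+I)^{-1}.
\end{equation}
\end{LEMM}

\begin{proof}
By \eqref{schur}, each term of $S$ is positive semidefinite. Lemma~\ref{lem:row} therefore gives
\[
\frac{X_{ii}^{p_1}}T\le\sum_ht_h\sum_jX_{ij}^{p_h}=(SX)_{ii}\le1+\sqrt{X_{ii}}.
\]
It follows that $X_{ii}\le2T$, and hence $(X^{-1})_{ii}\le b:=1+T\sum_h(2T)^{p_h-1}$.

We next use $X^{-1}\succeq X^{\circ(p_1-1)}/T$. If $p_1=2$, this implies $X\preceq\sqrt T\,I$. If $p_1\ge4$, Lemma~\ref{lem:hadamard} gives $X\preceq T(8b)^{p_1-1}I$. In both cases $X\preceq aI$, where $a$ depends only on $T$ and the exponents.

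By \eqref{schur}, we then have $S\preceq a'I$ with $a':=T\sum_ha^{p_h-1}$. Thus $\frac12(C+a^{-1}I)\preceq X^{-1}\preceq C+a'I$, which proves \eqref{ridge}.
\end{proof}

We obtain a dimension-free description of the solution. It allows several norm terms, as in the model of \cite{NY}.

\begin{THEO}\label{thm:even}
Let $p_1,\dots,p_H$ be positive even integers, and let $\rho_1,\dots,\rho_H>0$. For $C\in\mathcal C_n$, let $X\succ O$ minimize
\[
C\bullet X-\log\det X+\sum_{h=1}^H\rho_hn^{1-1/p_h}\|X\|_{p_h},
\]
and put $S:=X^{-1}-C$. Then \eqref{ridge} holds with a constant independent of $n$ and $C$. In particular, $\beta_p(n,\rho)=O(1)$ for every even $p$.
\end{THEO}

\begin{proof}
The optimality condition is $S=\sum_ht_hX^{\circ(p_h-1)}$ with $t_h=\rho_hn^{1-1/p_h}\|X\|_{p_h}^{1-p_h}$. As in Lemma~\ref{lem:trace}, each penalty term is at most $n$, and $\tr S\le n\sum_l\rho_l$. The same calculation then gives
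\[
\rho_h^{p_h}\le t_h\le\rho_h\Bigl(1+\sum_l\rho_l\Bigr)^{p_h-1}.
\]
Hence Lemma~\ref{lem:even} applies.
\end{proof}

This bound can be inserted into the smoothing approach of Lu~\cite{Lu}. Consider \eqref{primal} with even $p$ under Assumption~\ref{assm}, and let
\[
g_c(S):=\min_{O\prec X\preceq cI}\{(C+S)\bullet X-\log\det X\}.
\]
The gradient of $g_c$ is $c^2$-Lipschitz. Since $X^*\preceq cI$, the dual solution $S^*$ maximizes $g_c$ over $\|S\|_q\le\lambda$, and $g_c(S^*)=g(S^*)$. After $k$ iterations from $S=O$, the accelerated projected gradient method has objective error at most $2c^2\|S^*\|_2^2/(k+1)^2$ \cite[Theorem~4.4]{BT}. By \eqref{ridge}, this is $O(n/k^2)$. An error of $\varepsilon n$ in the optimal value therefore requires $O(\varepsilon^{-1/2})$ iterations in every dimension.

\section{Worst-case instances}\label{sec:lower}

This section shows that all the orders in Section~\ref{sec:upper} are attained. For $1<p<\infty$, we call $(C,Y)$ a \emph{normalized pair} if
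\[
C\succeq O,\qquad Y\succ O,\qquad Y^{-1}=C+Y\pw{p-1}.
\]
For a given $C\succeq O$, this says that $Y$ minimizes $C\bullet X-\log\det X+\frac1p\|X\|_p^p$. The following lemma converts such a pair into data satisfying Assumption~\ref{assm}.

\begin{LEMM}\label{lem:pad}
Let $(C,Y)$ be a normalized pair of order $n_0$ with $C_{ii}\le b$ for all $i$. If $n\ge2n_0$ and $\rho\le1/(2b)$, then $\beta_p(n,\rho)\ge\op Y/(2\rho)$.
\end{LEMM}

\begin{proof}
The matrices $\widetilde C:=C\oplus O$ and $\widetilde Y:=Y\oplus I$ of order $n$ form a normalized pair, and
\[
n/2\le\|\widetilde Y\|_p^p=n-\widetilde C\bullet\widetilde Y\le n.
\]
By \eqref{kkt2}, $\widetilde Y=X_p(\widetilde C,\widetilde\lambda)$ for $\widetilde\lambda:=\|\widetilde Y\|_p^{p-1}\ge(n/2)^{1/q}$. Put $\sigma:=\rho n^{1/q}/\widetilde\lambda\le2\rho$. Then $\sigma\widetilde C\in\mathcal C_n$ and $X_p(\sigma\widetilde C,\rho n^{1/q})=\widetilde Y/\sigma$.
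\end{proof}

\subsection{A Gram matrix with skewed entries}

Both main constructions use a Gram matrix whose off-diagonal entries behave, in spectral norm, like a centered but skewed random variable.

Fix $r>2$ and put $k:=\lceil r\rceil\ge3$. Let $\eta+1$ be the number of fixed points of a uniformly random permutation of $k$ letters. Then
\begin{equation}\label{eta}
\E\binom{\eta+1}{j}=\frac1{j!}\ \ (0\le j\le k),\qquad
\E\eta=0,\qquad
\E\eta\pw s>0\ \ (s>1).
\end{equation}
The first identity follows by counting the pointwise fixed subsets of size $j$. For the last inequality, note that $\eta\pw s\ge\eta$ always, with strict inequality when $\eta=k-1$.

The construction below starts from incidence vectors of polynomial graphs, as in DeVore~\cite{DeV}. It then samples them to reach a possibly non-integer exponent $r$. The sampling estimate uses a standard decoupling argument~\cite{BTz,Tr08}.

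\begin{LEMM}\label{lem:gram}
For every sufficiently large prime $m$, there exist an integer $N\in[m^r/2,2m^r]$ and a matrix $G\in\mathbb S^N$ with the following properties.
\begin{itemize}
\item[{\rm(i)}] $G\succeq O$, $G\one=0$, and the rank of $G$ is at most $m^2$.
\item[{\rm(ii)}] All entries of $G-mI$ are $O(1)$.
\item[{\rm(iii)}] For every locally Lipschitz function $\psi:\R\to\R$,
\[
\op{\off(\psi[G])-(\E\psi(\eta))J}=O(N/m).
\]
\end{itemize}
The constants depend only on $r$ and, in {\rm(iii)}, on $\psi$.
\end{LEMM}

\begin{proof}
We first treat all polynomials, then take a sample, and finally center it.

\emph{All polynomials.}
Let $\mathcal V$ be the space of polynomials of degree at most $k$ over $\mathbb F_m$. Let $\xi(f)$ be the number of points of $\mathbb F_m$ at which $f$ vanishes, so that $\xi(0)=m$ and $\xi(f)\le k$ otherwise. For $1\le j\le k$, consider the matrix $B_j$ with entries $\binom{\xi(f-f')}{j}$ for $f,f'\in\mathcal V$.

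For a $j$-element set $T\subset\mathbb F_m$, the polynomials vanishing on $T$ form a subspace $\mathcal V_T$ of cardinality $m^{k+1-j}$. The function $\binom{\xi}{j}$ is the sum of the indicators of these subspaces. Hence the characters of $\mathcal V$ diagonalize $B_j$, and the character associated with a linear functional $\ell$ has eigenvalue
\[
m^{k+1-j}\,\#\{T:|T|=j,\ \ell=0\text{ on }\mathcal V_T\}.
\]
For $\ell=0$, this is $m^{k+1}/j!+O(m^k)$. For $\ell\ne0$, choose $u$ with $\ell(x^u)\ne0$ and put $i:=\min\{u,k-j\}$. Since $i\le u\le i+j$,
\[
(a_1,\dots,a_j)\mapsto\ell\bigl(x^i(x-a_1)\cdots(x-a_j)\bigr)
\]
is a nonzero polynomial of degree at most $j$. By the Schwartz--Zippel lemma, it has at most $jm^{j-1}$ zeros. The eigenvalue is therefore $O(m^k)$.

The diagonal entries of $B_j$ are also $O(m^k)$. Consequently, $H_j:=\off(B_j-J/j!)$ has entries $O(1)$ and satisfies $\op{H_j}=O(m^k)$.

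\emph{Sampling.}
Let $R$ be a diagonal matrix with independent Bernoulli entries of mean $\delta:=m^{r-k-1}$, and let $R'$ be an independent copy. We use the following case of the matrix Chernoff inequality \cite[Theorem~5.1.1]{Tr15}. If $W_i$ are independent positive semidefinite matrices of order $d$ with $\op{W_i}\le L$, then
\[
\textstyle\E\op{\sum_iW_i}\le2\op{\sum_i\E W_i}+L\log d.
\]
If the columns of a fixed square matrix $M$ have squared length at most $L$, this gives
\[
\E\op{MR}^2\le2\delta\op M^2+L\log|\mathcal V|.
\]
We apply this first to $R'$ and $M=RH_j$, conditionally on $R$, with $L=O(\tr R)$. We then apply it to $R$ and $M=H_j$, with $L=O(m^{k+1})$. Since $r>2$, we obtain
\[
\E\op{RH_jR'}^2=O(\delta^2m^{2k}+m^r\log m)=O(m^{2r-2}).
\]

To replace $R'$ by $R$, let $\Gamma$ be another independent diagonal matrix with Bernoulli entries of mean $1/2$. Since $H_j$ has zero diagonal, $H_j=4\,\E[\Gamma H_j(I-\Gamma)]$. For fixed $\Gamma$, the matrices $R\Gamma H_j(I-\Gamma)R$ and $\Gamma RH_jR'(I-\Gamma)$ have the same distribution. Therefore
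\[
\E\op{RH_jR}\le4\,\E\op{RH_jR'}=O(m^{r-1}).
\]
By the inequalities of Markov and Chebyshev, there is a subset of $\mathcal V$ of size $N\in[m^r/2,2m^r]$ on which the principal submatrices of $H_1,\dots,H_k$ all have norm $O(N/m)$.

On this subset, let $G_0$ have entries $\xi(f-f')-1$. It is the Gram matrix of the vectors $(1_{\{f(x)=y\}}-1/m)_{x,y\in\mathbb F_m}$, so it is positive semidefinite of rank at most $m^2$. It satisfies (ii). Every function on $\{0,\dots,k\}$ is a linear combination of $\binom{\cdot}{0},\dots,\binom{\cdot}{k}$, so \eqref{eta} shows that $G_0$ also satisfies (iii). Taking $\psi(x)=x$ gives $\op{G_0}=O(N/m+m)=O(N/m)$.

\emph{Centering.}
Put $G:=\Pi G_0\Pi$, which satisfies (i). The row means of $G_0$ are $O(1)$, so (ii) is preserved. The matrix $G-G_0=-PG_0-\Pi G_0P$ has rank at most two, and hence $\|G-G_0\|_2=O(N/m)$. The off-diagonal entries of $G$ and $G_0$ lie in a fixed bounded interval, on which $\psi$ is Lipschitz. Thus $\|\off(\psi[G]-\psi[G_0])\|_2=O(N/m)$, and (iii) is preserved.
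\end{proof}

\subsection{Exponents $p>2$ that are not even}

Here we use a small matrix whose signed power is not positive semidefinite in two ways. Combined with the skewness of $\eta$, it makes a nonzero constant shift of the blocks of $Y$ optimal, and this shift is the large eigenvalue. Placed in the diagonal blocks, it keeps $C=Y^{-1}-Y\pw{p-1}$ positive definite in the directions where $Y^{-1}$ is small.

\begin{LEMM}\label{lem:large}
Let $2<p<\infty$ be not an even integer, and take $m,N,G$ from Lemma~\ref{lem:gram} with $r=p$. For all large primes $m$, there is a normalized pair $(C,Y)$ of order $\Theta(N)$ such that all eigenvalues of $C$ are $\Theta(1)$ and
\[
\op Y=\Omega(N^{1-1/p}),\qquad\op{Y^{-1}}=\Omega(N^{1/p}).
\]
\end{LEMM}

\begin{proof}
Put $s:=p-1>1$.

\emph{Matrices of fixed order.}
Schoenberg's theorem~\cite{Sch} states that if a continuous function on $[-1,1]$, applied entrywise, preserves positive semidefiniteness in all dimensions, then it is the sum of a power series with nonnegative coefficients. The function $x\pw s$ is not infinitely differentiable at zero, because $s$ is not an odd integer. Hence there exist a matrix $A_1\succeq O$ of some order $d$ and a unit vector $w$ with $w^\top A_1\pw sw<0$. After a small perturbation, we may assume that $A_1\succ O$.

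Let $D_1$ minimize the coercive function $D\mapsto\E\|\eta A_1+D\|_p^p$ over $D\succeq O$. The optimality condition is
\[
Z_1:=\E(\eta A_1+D_1)\pw s\succeq O,\qquad Z_1D_1=O.
\]
We have $D_1\ne O$, since otherwise $Z_1=(\E\eta\pw s)A_1\pw s$ would not be positive semidefinite by \eqref{eta}. We also have $Z_1\ne O$, since $(Z_1)_{ii}\ge(A_1)_{ii}^s\,\E\eta\pw s>0$.

Define the following positive semidefinite matrices of order $d^2$:
\[
A:=\tau A_1\otimes I_d,\qquad B:=ww^\top\otimes A_1,\qquad D:=ww^\top\otimes D_1,\qquad Q:=ww^\top\otimes I_d,
\]
\[
Z:=\E(\eta B+D)\pw s=(ww^\top)\pw s\otimes Z_1.
\]
Then $D$ and $Z$ are nonzero and $ZD=O$. The ranges of $B$ and $D$ lie in the range of the orthogonal projector $Q$. We fix $\tau>0$ so small that
\begin{equation}\label{margin}
A\preceq I,\qquad I-Q-A\pw s\succeq2\gamma I\quad\text{for some }\gamma>0.
\end{equation}
This is possible because $I-ww^\top-\tau^sA_1\pw s$ equals $I+O(\tau^s)$ on $w^\perp$, and the Schur complement of this block is $\tau^s|w^\top A_1\pw sw|+O(\tau^{2s})$.

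\emph{The matrix $Y$ and its inverse.}
For $\varepsilon\in(0,1]$, put $F:=(I+\varepsilon^sm^{-s}NZ)^{-1}$ and
\[
Y:=A\otimes\Pi_N+\frac\varepsilon m\,(B\otimes G+D\otimes J_N)+F\otimes P_N.
\]
Since $G\one=0$, the matrix $Y$ acts as $A\otimes I+\frac\varepsilon mB\otimes G$ on $\R^{d^2}\otimes\one^\perp$, and as $F+\frac{\varepsilon N}mD$ on $\R^{d^2}\otimes\one$. In particular, $Y\succ O$. Diagonalizing $Z$ and $D$ simultaneously and using $ZD=O$, we find that
\[
\Bigl(F+\frac{\varepsilon N}mD\Bigr)^{-1}=\Bigl(I+\frac{\varepsilon N}mD\Bigr)^{-1}+\varepsilon^sm^{-s}NZ.
\]
Therefore
\begin{equation}\label{Yinv}
Y^{-1}=V+\varepsilon^sm^{-s}Z\otimes J,
\end{equation}
where $V$ acts on the two subspaces as $(A\otimes I+\frac\varepsilon mB\otimes G)^{-1}$ and $(I+\frac{\varepsilon N}mD)^{-1}$, respectively. For any $M\succeq O$, the matrix $(I+M)^{-1}$ dominates the projector onto $\ker M$. Together with $A\preceq I$, this gives
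\begin{equation}\label{Vbound}
(I-Q)\otimes I\preceq V\preceq\op{A^{-1}}\,I.
\end{equation}

\emph{The signed power of $Y$.}
Regard $Y$ as an $N\times N$ array of blocks of order $d^2$. In this step, the constants are independent of both $\varepsilon$ and $m$. Each diagonal block is $A+\varepsilon B+O(1/m)$, so its signed power is $A\pw s+O(\varepsilon+1/m)$.

For $i\ne j$, the $(i,j)$ block is $\frac\varepsilon m(G_{ij}B+D)+(F-A)/N$. Both terms have entries $O(1/m)$, and on this range $x\pw s$ has Lipschitz constant $O(m^{1-s})$. The signed power of the block is therefore
\[
\varepsilon^sm^{-s}(G_{ij}B+D)\pw s+O(m^{1-s}/N).
\]
The error terms together have spectral norm $O(m^{1-s})$. For the main terms, we apply Lemma~\ref{lem:gram}(iii) to each entry of the function $x\mapsto(xB+D)\pw s$. This shows that they form the matrix $\varepsilon^sm^{-s}Z\otimes J$, up to an error of norm $O(\varepsilon^sN/m^{s+1})=O(\varepsilon)$. Hence
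\begin{equation}\label{Ypow}
Y\pw s=A\pw s\otimes I+\varepsilon^sm^{-s}Z\otimes J+E,\qquad
\op E=O(\varepsilon+m^{-1}+m^{1-s}).
\end{equation}

We now fix $\varepsilon$ so that $\op E\le\gamma$ for all large $m$. The terms containing $Z$ in \eqref{Yinv} and \eqref{Ypow} cancel, and
\[
C:=Y^{-1}-Y\pw s=V-A\pw s\otimes I-E.
\]
By \eqref{margin} and \eqref{Vbound}, we have $C\succeq\gamma I$ and $\op C=O(1)$. Finally,
\[
\op Y\ge\varepsilon\op D\,N/m,\qquad\op{Y^{-1}}\ge\varepsilon^s\op Z\,N/m^{p-1}.
\]
Since $m=\Theta(N^{1/p})$, the proof is complete.
\end{proof}

\subsection{Exponents $1<p<2$}

The proof of Lemma~\ref{lem:small} suggests looking for about $\sqrt n$ rows, each with $R_i$ of order $\sqrt n$. We now use $G$ on the dual side, to create a large negative eigenvalue that supports these rows. The solution is not computed explicitly. We bound it by comparison with a trial matrix.

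\begin{LEMM}\label{lem:hub}
Let $1<p<2$, and take $m,N,G$ from Lemma~\ref{lem:gram} with $r=q$. For all large primes $m$, there is a normalized pair $(C,Y)$ of order $\Theta(N)$ with $\max_iC_{ii}=O(1)$ and $\op Y=\Omega(\sqrt N)$.
\end{LEMM}

\begin{proof}
Put $s:=q-1=1/(p-1)>1$.

\emph{A reference matrix.}
By \eqref{eta}, there is a number $a>0$ with $\E(a-\eta)\pw s=0$. Define
\[
Z':=I+\frac\varepsilon m(aJ-G),\qquad X':=(Z')\pw s.
\]
The diagonal entries of $Z'$ are $1-\varepsilon+O(1/m)$. Lemma~\ref{lem:gram}(iii) gives $\op{\off(X')}=O(\varepsilon^sN/m^q)=O(\varepsilon^s)$. We fix $\varepsilon\in(0,1)$ so that $\frac12I\preceq X'\preceq2I$ for all large $m$. Note that $(X')\pw{p-1}=Z'$ and
\[
Z'\one=\zeta\one,\qquad\zeta:=1+\varepsilon aN/m=\Theta(N^{1/p}).
\]

The matrix $B:=\frac14\Pi_3$ satisfies $B\pw{p-1}=b_+\Pi_3-b_-P_3$, where
\[
b_+:=6^{1-p}+12^{1-p}\in(0,2],\qquad b_-:=6^{1-p}(2^{2-p}-1)\in(0,1].
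\]
Let $\nu:=\lceil\sqrt N\rceil$. On $\R^\nu\oplus(\R^3\otimes\R^N)$, put
\[
X_0:=O\oplus(B\otimes X'),\qquad Z_0:=X_0\pw{p-1}=O\oplus(B\pw{p-1}\otimes Z').
\]
Define $\sigma>0$ by $3b_-\zeta N\sigma^2=2\nu^2$, so that $\sigma=\Theta(N^{-1/(2p)})$. Let
\[
u_1:=\one_\nu\oplus0,\qquad u_2:=0\oplus\sigma\one_{3N},\qquad u:=u_1+u_2,\qquad Z_1:=Z_0+u_1u_1^\top.
\]

\emph{The trial matrix and the data.}
For $\theta\in(0,1]$, to be fixed below, define
\[
X_1:=\theta uu^\top+\frac{u_1u_1^\top}{2\nu^2}
+\Bigl[\Pi_\nu\oplus\Bigl(B\otimes\Pi X'\Pi+\theta P_3\otimes\Pi(I+G/m)^{-1}+\frac1N\Pi_3\otimes P_N\Bigr)\Bigr],
\]
where $\Pi=\Pi_N$. We claim that $X_1\succ O$ and $C:=X_1^{-1}-Z_1\succeq O$.

The whole space is the orthogonal sum of ${\rm span}\{u_1,u_2\}$ and the four subspaces in the table. All five are invariant under $X_1$ and $Z_1$.
\[
\begin{array}{lll}
\toprule
\text{Subspace}&X_1^{-1}&Z_1\\
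\midrule
\one_\nu^\perp&I&O\\
\one_3^\perp\otimes\one_N^\perp&\text{between }2I\text{ and }8I\quad&b_+\,I\otimes(I-\varepsilon G/m)\\
\one_3\otimes\one_N^\perp&(I+G/m)/\theta&b_-(\varepsilon G/m-I)\\
\one_3^\perp\otimes\one_N\quad&NI&b_+\zeta I\\
\bottomrule
\end{array}
\]
In every row, $X_1^{-1}\succeq Z_1$ for large $m$. On the fifth subspace, put $U:=(u_1\ u_2)$. There $X_1=UMU^\top$ with $M:=\theta J_2+{\rm diag}(1/(2\nu^2),0)\succ O$, and
\[
U^\top X_1^{-1}U=M^{-1}=\begin{pmatrix}2\nu^2&-2\nu^2\\-2\nu^2&2\nu^2+1/\theta\end{pmatrix}
\succeq\begin{pmatrix}\nu^2&0\\0&-2\nu^2\end{pmatrix}=U^\top Z_1U.
\]
This proves the claim.

The four rows of the table contribute at most $1$, $8$, $(1+\max_iG_{ii}/m)/\theta$ and $1$ to any diagonal entry of $X_1^{-1}$. The fifth subspace contributes $2$ in the first $\nu$ coordinates, and $(2\nu^2+1/\theta)/(3N\sigma)^2=O(1/\theta)$ in the others. Since the diagonal of $Z_1$ is nonnegative, we obtain $C_{ii}=O(1/\theta)$.

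\emph{The distance from $X_1$ to $X_0$.}
We have $\|u\|_p^p=\nu+3N\sigma^p=O(\sqrt N)$, so $\|uu^\top\|_p=O(N^{1/p})$. The matrix $I-\Pi(I+G/m)^{-1}$ has spectral norm at most one and rank at most $m^2+1$. Using $\|\cdot\|_p\le N^{2/p-1}\|\cdot\|_2$ on $\mathbb S^N$ and $m=\Theta(N^{1/q})$, we get
\[
\|\Pi(I+G/m)^{-1}\|_p\le N^{1/p}+N^{2/p-1}(m+1)=O(N^{1/p}).
\]
The terms of $X_1-X_0$ that do not contain $\theta$ add up to $I_\nu\oplus O$ plus a matrix of bounded rank and bounded spectral norm. Their sum thus has $\ell_p$-norm $O(N^{1/(2p)}+N^{2/p-1})=o(N^{1/p})$. Consequently,
\begin{equation}\label{distance}
\|X_1-X_0\|_p^p\le K\theta^pN+o(N)
\end{equation}
with a constant $K$ independent of $\theta$.

\emph{Comparison.}
Let
\[
\Delta(X):=\tfrac1p\|X\|_p^p-\tfrac1p\|X_0\|_p^p-Z_0\bullet(X-X_0).
\]
Convexity and the inequality $|x\pw{p-1}-y\pw{p-1}|\le2|x-y|^{p-1}$ give $0\le\Delta(X)\le2\|X-X_0\|_p^p$. Since $p>1$, we can fix $\theta$ with $K\theta^{p-1}\le1/8$. Then \eqref{distance} yields $\Delta(X_1)\le\theta\nu^2/2$ for large $m$.

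Let $Y$ minimize $C\bullet X-\log\det X+\frac1p\|X\|_p^p$, so that $(C,Y)$ is a normalized pair. Up to a constant, this objective function equals
\[
\bigl(X_1^{-1}\bullet X-\log\det X\bigr)+\Delta(X)-u_1^\top Xu_1.
\]
The term in parentheses is minimized at $X_1$, and $\Delta(Y)\ge0$. Comparing the objective values at $Y$ and $X_1$, we obtain
\[
u_1^\top Yu_1\ge u_1^\top X_1u_1-\Delta(X_1)\ge\theta\nu^2-\theta\nu^2/2.
\]
Since $u_1^\top u_1=\nu$, it follows that $\op Y\ge\theta\nu/2$.
\end{proof}

\subsection{The endpoints and the exact order}

The two polyhedral cases have closed-form instances.

\begin{LEMM}\label{lem:ends}
If $n\ge2$ and $\rho\le1/8$, then $\beta_1(n,\rho)\ge n/(18\rho)$ and $\beta_\infty(n,\rho)\ge n/(8\rho)$.
\end{LEMM}

\begin{proof}
For $p=1$, take
\[
C:=2\begin{pmatrix}2\\-\one\end{pmatrix}\begin{pmatrix}2\\-\one\end{pmatrix}^{\!\top},\qquad
S:=\begin{pmatrix}1&\one^\top\\\one&2I-J\end{pmatrix},\qquad
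X:=\frac1{18}\begin{pmatrix}n+1&3\,\one^\top\\3\,\one&9I\end{pmatrix}.
\]
Multiplication shows that $X(C+S)=I$. Moreover, $\|S\|_\infty=1$ and $S\bullet X=\|X\|_1$. Thus $X_1(\rho C,\rho)=X/\rho$, and $\rho C\in\mathcal C_n$.

For $p=\infty$, let $l:=\lfloor n/2\rfloor$ and take
\[
C:=2(I_l+J_l)^{-1}\oplus O,\qquad S:=O\oplus I_{n-l},\qquad X:=\tfrac12(I_l+J_l)\oplus I_{n-l}.
\]
These satisfy \eqref{kkt} with $\lambda=n-l$. For $\sigma:=\rho n/(n-l)\le2\rho$, we have $\sigma C\in\mathcal C_n$ and $\op{X_\infty(\sigma C,\rho n)}=(l+1)/(2\sigma)\ge n/(8\rho)$.
\end{proof}

All the ingredients for the main theorem are now available.

\begin{THEO}\label{thm:main}
Let $p\in[1,\infty]$, and let $e(p)$ be given by \eqref{exponent}. For every $\rho>0$, we have $\beta_p(n,\rho)=O(n^{e(p)})$. Moreover, there exists $\rho_p>0$ such that, for each fixed $\rho\in(0,\rho_p]$,
\[
\beta_p(n,\rho)=\Theta\bigl(n^{e(p)}\bigr)\qquad\text{as } n\to\infty.
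\]
In particular, $\beta_p(n,\rho)$ is then bounded in $n$ if and only if $p$ is an even integer.
\end{THEO}

\begin{proof}
The upper bound is Theorem~\ref{thm:even} for even $p$, Lemma~\ref{lem:small} for $1<p<2$, and Lemma~\ref{lem:trace} for the other exponents.

The lower bound follows from $X_p(O,\rho n^{1/q})=I/\rho$ for even $p$, and from Lemma~\ref{lem:ends} for $p\in\{1,\infty\}$. In the remaining cases, put $r:=\max\{p,q\}$. For every large prime $m$, Lemma~\ref{lem:large} or Lemma~\ref{lem:hub} gives a normalized pair of order $n_0=\Theta(m^r)$ with $\op Y=\Omega(n_0^{e(p)})$ and $C_{ii}\le b_p$, where $b_p$ depends only on $p$. By Bertrand's postulate, for each large $n$ we can choose $m$ so that $2n_0\le n$ and $n_0=\Omega(n)$. Lemma~\ref{lem:pad} now gives the result with $\rho_p:=1/(2b_p)$.
\end{proof}

Some restriction on $\rho$ is needed in the lower bound. For example, if $p=1$ and $\rho\ge1$, the solution is the diagonal matrix with entries $1/(C_{ii}+\rho)$.

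\section{Condition number of the solution}\label{sec:cond}

In this section, $C$ is positive definite and $\lambda>0$ is arbitrary. The Hessian of the dual objective at the solution has condition number $\cond(X^*)^2$. Without the penalty, $\cond(X^*)=\cond(C)$, and the next theorem shows which exponents $p\ge2$ can make this ratio unbounded.

\begin{THEO}\label{thm:cond}
Let $p\in[2,\infty]$, $X:=X_p(C,\lambda)$ and $\kappa:=\cond(C)$.
\begin{itemize}
\item[{\rm(i)}] If $p$ is even, then $\cond(X)\le\max\{c_p,\kappa+\kappa^p\}$, where $c_p$ depends only on $p$.
\item[{\rm(ii)}] If $p=\infty$, then $\cond(X)\le2\kappa-1$.
\item[{\rm(iii)}] For every other $p$, there are instances of arbitrarily large order $n$ with $\kappa=O(1)$ and $\cond(X)=\Omega(n)$.
\end{itemize}
\end{THEO}

\begin{proof}
For (i), take $t$ from \eqref{kkt2}. The matrices $\widetilde C:=t^{-1/p}C$ and $Y:=t^{1/p}X$ form a normalized pair with the same condition numbers as $C$ and $X$. If $\op{\widetilde C}\le1$, Lemma~\ref{lem:even} with $T=1$ gives $\cond(Y)\le2c^2=:c_p$. Otherwise, the smallest eigenvalue $\alpha$ of $\widetilde C$ is at least $1/\kappa$. Using \eqref{schur} twice, we obtain
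\[
\alpha I\preceq Y^{-1}\preceq(\kappa\alpha+\alpha^{1-p})I.
\]
Hence $\cond(Y)\le\kappa+\alpha^{-p}\le\kappa+\kappa^p$.

For (ii), let $\alpha I\preceq C\preceq\kappa\alpha I$. Since $X\succ O$, the value $\|X\|_\infty$ is attained only on the diagonal. By \eqref{kkt}, $S$ is therefore diagonal and nonnegative, and $S_{ii}>0$ implies $X_{ii}=\|X\|_\infty$. Let $S_{ii}>0$ and $S_{jj}$ be its largest and smallest diagonal entries. From $(\kappa\alpha I+S)^{-1}\preceq X\preceq(\alpha I+S)^{-1}$, we get
\[
\frac1{\kappa\alpha+S_{jj}}\le X_{jj}\le X_{ii}\le\frac1{\alpha+S_{ii}}.
\]
Thus $S_{ii}\le S_{jj}+(\kappa-1)\alpha$. The eigenvalues of $X^{-1}$ then lie between $\alpha+S_{jj}$ and $(2\kappa-1)\alpha+S_{jj}$, which proves (ii).

For (iii), use the pair in Lemma~\ref{lem:large} with $\lambda:=\|Y\|_p^{p-1}$.
\end{proof}

The penalty in \cite[Section~4.1]{NY} is a constant multiple of $\|\off(X)\|_p$. Its dual solution has zero diagonal, so it is not positive semidefinite unless it vanishes. As a result, the exponents $4,6,\dots$ and $\infty$ lose their special property.

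\begin{THEO}\label{thm:off}
Let $X$ solve \eqref{primal} with $\|X\|_p$ replaced by $\|\off(X)\|_p$. If $p=2$, then $\cond(X)\le\cond(C)$. If $2<p\le\infty$, there are instances of every even order $n$ with $\cond(C)\le27$ and $\cond(X)=\Omega(n^{1-1/(p-1)})$.
\end{THEO}

\begin{proof}
The optimality condition is \eqref{kkt} with $\|\off(X)\|_p$ in place of $\|X\|_p$ and with $S=\off(S)$.

Let $p=2$. If $X$ is diagonal, then $X^{-1}$ is the diagonal part of $C$, and the claim holds. Otherwise, $X^{-1}=C+t\off(X)$ with $t>0$. All diagonal entries of $X$ lie between its extreme eigenvalues. Hence $v^\top\off(X)v$ is nonnegative for an eigenvector $v$ of the largest eigenvalue of $X$, and nonpositive for one of the smallest. The eigenvalues of $X^{-1}$ therefore lie between the extreme eigenvalues of $C$.

Let $p>2$, $n=2N$ and $a:=\frac14N^{-1/(p-1)}$. Put $a':=a^{p-1}\le1/(4N)$, with $a':=0$ for $p=\infty$. With $A:=3I_2-J_2$, define
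\[
X:=A\otimes I+aJ_2\otimes(J-I),\qquad
S:=\tfrac16\bigl(\off(A)\otimes I+a'J_2\otimes(J-I)\bigr).
\]
The optimality condition holds for $C:=X^{-1}-S$ and $\lambda:=\|S\|_q$. On $\one_2^\perp\otimes\R^N$, we have $X=3I$ and $C=\frac16I$. On $\one_2\otimes\R^N$, we have $X=I+2a(J-I)\succeq\frac12I$ and $-\frac14I\preceq S\preceq-\frac1{12}I$. Consequently, $\frac1{12}I\preceq C\preceq\frac94I$, whereas $\cond(X)\ge2aN/3$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We determined the worst-case order of the largest eigenvalue of the $\ell_p$-regularized log-det solution for all $p\in[1,\infty]$, with variances at most one and a weight $\rho n^{1-1/p}$ for small fixed $\rho$. The classical trace estimate has the right order for $p=1$ and for non-even $p>2$. For $1<p<2$ the order drops to $\sqrt n$, and for even $p$ the solution is comparable to $(C+I)^{-1}$ in every dimension.

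Three questions remain. First, the thresholds $\rho_p$ obtained from Lemmas~\ref{lem:large} and~\ref{lem:hub} are not explicit, and we do not know how these cases behave for large $\rho$. Second, the lower bounds on the condition number in Section~\ref{sec:cond} are not claimed to be sharp. Third, Theorem~\ref{thm:main} concerns a penalty on all entries without linear constraints. Theorem~\ref{thm:off} shows that omitting the diagonal changes the behavior, and the exact orders for off-diagonal and block penalties are still to be found.

\end{document}
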